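# Outliving the Deletion Budget: Tight Horizons for Replacement-Robust Counterfactual Explanations under Random Data Turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

The right to be forgotten lets people withdraw their training data, and the retraining that follows can void explanations issued earlier. Krishna, Ma and Lakkaraju (2023) certify counterfactual explanations against any $k$ deletions, and observe that their explanations usually survive ten times as many random ones. We determine how far such a guarantee can be extended. For their definition it cannot be extended at all: in two-dimensional logistic regression, the optimal certified explanation can fail with probability $1-(k+1)/n$ after $k+1$ of the $n$ records are deleted at random.

We then consider explanations certified against $k$ *replacements*, when i.i.d. records leave at random and fresh ones arrive. We find the number of such exchanges that they survive with 90% probability, in the worst case over all learning algorithms and distributions. It is $\Theta(k+k^2/d)$ for linear classifiers with an intercept on $d\ge2$ features. It is $\Theta\big(k+k^2/(dL\log W)\big)$ for ReLU networks with $L$ hidden layers of width $W\ge 8d^2L$. The guarantees need no convexity, smoothness, stability or margin assumption.

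## 1 Introduction

Organizations that automate decisions about loans or jobs face two demands from data protection regulation. They should tell a rejected applicant what to change in order to be accepted, and they should erase a person's data on request. The first demand is commonly met by a *counterfactual explanation* (CFE), a nearby input that the model accepts (Wachter et al., 2018). The second changes the model, and can invalidate the explanation while the applicant is still acting on it (Pawelczyk et al., 2023).

Krishna et al. (2023) address this conflict with the *$k$-removal-robust CFE*, the cheapest explanation that remains valid after every deletion of $k$ out of $n$ training records. For regularized logistic regression, they guarantee validity at additional cost $O(k/n)$. Their experiments suggest that more is true. With $k$ set to 0.5% of the data, their explanations for logistic regression remain valid in almost all settings when up to 5% of the data is deleted at random.

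There is a natural reason to hope for a general theorem. The effects of $m$ random changes should cancel down to about $\sqrt m$, so a certificate against $k$ adversarial changes ought to last for about $k^2$ random ones. However, the explanation is computed from the very records that later change. It may exploit their sampling noise, and it may lie exactly on the boundary of the certified region.

In this work, we determine how much of this hope is justified.

- **Removal robustness stops at $k$.** The $k$-removal-robust CFE for logistic regression can fail almost certainly after $k+1$ random deletions (Theorem 4.1).
- **For linear models, replacement robustness lasts for $\Theta(k+k^2/d)$ exchanges.** Suppose that $m$ random records of an i.i.d. sample are exchanged for fresh ones. For every learner that outputs linear classifiers, every explanation certified against $k$ replacements fails with probability at most $5\exp(-k^2/(2(d+2)m))$. An example matches this at constant confidence (Theorem 4.2).
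- **For wide ReLU networks, $dL\log W$ takes the place of $d$.** This is also tight at constant confidence (Theorem 4.5). Width enters only logarithmically, although it increases the number of parameters polynomially.

The main technical step is a density lemma for points and halfspaces whose loss in the dimension is $2^{-O(d)}$ at constant density. The bound of Fox et al. (2016) loses $2^{-O(d\log d)}$, which would not give the tight result.

## 2 Related Work

Many methods protect counterfactual explanations against a prescribed family of model changes. These include bounded parameter shifts (Upadhyay et al., 2021), random changes satisfying regularity assumptions (Hamman et al., 2023), sets of nearly optimal models (Turbal et al., 2026), and data deletion (Krishna et al., 2023). Kostrzewa and Zięba (2026) evaluate such methods empirically across different kinds of model change. We ask when one certificate *provably* implies another, with no assumption on the training algorithm.

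The closest result we know comes from data poisoning. Mahloujifar et al. (2019) use concentration of measure to show that about $\sqrt n$ replacements suffice to force an outcome of constant probability, such as an error at a fixed test point. Read in reverse, this gives the $k^2$ rule for a point chosen independently of the data. Our Lemma 3.4 is the same concentration argument. Points with short descriptions can then be handled by a union bound, as in adaptive data analysis (Dwork et al., 2015). An explanation, however, is a data-dependent real vector, and we show that the $k^2$ rule is false for it.

Our geometric tools come from the study of homogeneous rectangles. Alon et al. (2005) used the partition of Yao and Yao (1985) to find rectangles of measure $2^{-O(d)}$ on which an inner product has constant sign, but the sign cannot be prescribed. If a prescribed sign has density $\varepsilon$, Fox et al. (2016, Lemma 2.3) obtain measure $\varepsilon^{d+2}2^{-O(d\log d)}$. The halfspace containers of Braverman et al. (2019) have the same $d\log d$ loss. Combined with concentration, either result would give $k^2/(d\log d)$.

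We remove the logarithm, at the price of a larger power of $\varepsilon$, by applying the Yao–Yao partition inside a random intersection of halfspaces. Taking a random intersection is the idea of dependent random choice, which Singer and Sudan (2021) used for hyperplanes. We analyze it by double sampling (Haussler and Welzl, 1987). Our network example uses bit extraction, as in Bartlett et al. (2019).

## 3 Our Framework

We first define the two certificates and the model of random change. We then reduce validity to a question about rectangles.

### 3.1 Problem Definition

Let $\mathcal X\subseteq\mathbb R^d$ be the feature domain and $\mathcal Z\subseteq\mathcal X\times\{-1,1\}$ the set of possible records. A *learner* maps a dataset $D$ to a function $f_D$, which accepts $x$ if $f_D(x)\ge0$. All maps are measurable, and $k,m\ge1$ are integers. By *regularized logistic regression* we mean $f_D(x)=\hat\theta^{\top}x$, where $\gamma>0$ and $\hat\theta$ minimizes

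$$\frac1{|D|}\sum_{(x_i,y_i)\in D}\log\big(1+e^{-y_i\theta^{\top}x_i}\big)+\gamma\|\theta\|_2^2 .$$

**Definition 3.1 ($k$-Removal-Robust CFE; Krishna et al., 2023).** The *$k$-RR CFE* of $x_0$ is the point of $\mathcal X$ closest to $x_0$ in Euclidean distance that is accepted after every deletion of $k$ records from $D$.

**Definition 3.2 (Replacement Robustness).** A point $x\in\mathcal X$ is *$k$-replacement-robust* for $D\in\mathcal Z^n$ if $f_{D''}(x)\ge0$ for every $D''\in\mathcal Z^n$ that differs from $D$ in at most $k$ positions. A *$k$-robust explainer* maps each $D$ to such a point $x(D)$, or declines to answer.

The explainer may select its point in any way. The definition therefore covers every user, cost function and actionability constraint.

**Definition 3.3 (Turnover and Horizon).** Draw $D\sim P^n$ for a distribution $P$ on $\mathcal Z$. Obtain $D'$ by replacing the records in $m\le n$ uniformly chosen positions with fresh draws from $P$. We call this *$m$-turnover*, and set

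$$\mathrm{Fail}(m)=\Pr\big[x(D)\text{ is issued and }f_{D'}(x(D))<0\big].$$

The *horizon* $H_k(\mathcal F)$ of a model class $\mathcal F$ is the largest integer $h$ such that $\mathrm{Fail}(m)\le1/10$ whenever $m\le\min\{h,n\}$. This must hold for all $n,\mathcal X,\mathcal Z,P$, all learners with values in $\mathcal F$, and all $k$-robust explainers.

The certificate itself gives $H_k(\mathcal F)\ge k$.

### 3.2 Reducing Validity to Rectangles

To bound $\mathrm{Fail}(m)$ from above, we condition on the replaced positions and on the retained records. The old and new contents of the replaced positions are then independent blocks $a,b\in\mathcal Z^m$ with law $\mu=P^m$. Write $x_a$ for the explanation and $f_b$ for the retrained model. The conditional failure probability is the $\mu\times\mu$ measure of

$$\mathcal R=\{(a,b):x_a\text{ is issued and }f_b(x_a)<0\}.$$

It suffices to bound this measure for finitely supported $P$. Indeed, apply such a bound to the empirical distribution of $N$ draws from a general $P$, and take expectations. As $N\to\infty$, a sample of $2m$ indices from $\{1,\dots,N\}$ has no repetition with probability tending to one, so the expectation tends to the measure of $\mathcal R$ under $P$.

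**Lemma 3.4 (Failure Rectangles Are Small).** *For a $k$-robust explainer, every $A\times B\subseteq\mathcal R$ satisfies $\mu(A)\mu(B)\le e^{-k^2/m}$.*

*Proof.* Assume that $A$ is nonempty, and let $\varphi$ be the Hamming distance to $A$. Then $\varphi=0$ on $A$, and robustness gives $\varphi>k$ on $B$. Changing one record changes $\varphi$ by at most one, so $\mathbb E e^{\lambda(\varphi-\mathbb E\varphi)}\le e^{\lambda^2m/8}$ for all real $\lambda$ (McDiarmid, 1989). For $\lambda>0$,

$$\mu(A)\mu(B)e^{\lambda k}\le\mathbb E\, e^{\lambda(\varphi(b)-\varphi(a))}\le e^{\lambda^2m/4}.$$

Take $\lambda=2k/m$. ∎

It remains to show that a large $\mathcal R$ contains a large rectangle. This is the only place where the model class matters.

### 3.3 Practical Considerations

**Why records must arrive.** Under deletions alone, no guarantee beyond $k$ can hold for every learner, since a learner may reject everyone once its sample has fewer than $n-k$ records. Turnover describes a customer base of constant size, or a training set that is refilled after deletion requests.

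**Cost of the certificate.** Consider regularized logistic regression with features of norm at most one. Replacing $k$ records changes the gradient of the objective by at most $2k/n$, so strong convexity bounds the change in $\hat\theta$ by $k/(\gamma n)$. A score margin of $k/(\gamma n)$ therefore ensures replacement robustness. This is the same $O(k/n)$ order as the margin behind the cost bound of Krishna et al.

**Randomized training.** Our upper bounds apply to a randomized learner whose seed is independent of the data and is reused in certification and retraining. One simply conditions on the seed.

## 4 Theoretical Analysis of Validity

We begin with the original certificate. We then treat replacement robustness for linear and nonlinear models.

### 4.1 Analysis on Removal-Robust Explanations

**Theorem 4.1 (Removal Robustness Stops at $k$).** *Consider regularized logistic regression with any $\gamma>0$ on the unit disc, and the user $x_0=(0,-1)$.*

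*(a) For every $n\ge k+2$ there is a dataset of size $n$ on which the $k$-RR CFE of $x_0$ is unique and, for every $k<m<n$, remains valid after $m$ uniformly random deletions with probability exactly $m/n$.*

*(b) There is a distribution $P$ such that, for all large $n$, the $k$-RR CFE fails under $k$-turnover with probability greater than $0.16$.*

*Proof Sketch.* The data contain a rare kind of record whose presence hurts the explanation. The worst deletion removes common records, and so does a typical random deletion. Hence nothing cancels. The full proof is in Appendix A.

The extra robustness seen in experiments thus does not follow from Definition 3.1. Part (b) shows that passing to turnover is not enough either. The certificate must change as well.

### 4.2 Analysis on Linear Models

Let $\mathcal L_d$ be the class of functions $x\mapsto\theta^{\top}x+\theta_0$ on $\mathbb R^d$. To state our examples, define

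$$V(M,k,m)=\min\Big\{\tfrac23(1+\rho),\ \tfrac4M+4\rho^2\Big\},\qquad \rho=\exp\Big(-\frac{mM}{300k^2}\Big).$$

**Theorem 4.2 (Horizon of Linear Models).**

*(a) For every distribution, every learner with values in $\mathcal L_d$, every $k$-robust explainer and all $m\le n$,*

$$\mathrm{Fail}(m)\le5\exp\Big(-\frac{k^2}{2(d+2)m}\Big).$$

*(b) Let $d\ge2$, $M=\min\{k,\lfloor d/2\rfloor\}$, and let $\mathcal X$ be the unit ball. There are a distribution and a learner with values in $\mathcal L_d$ for which every dataset has a $k$-replacement-robust point. Yet for all $m\le n$, every point of $\mathcal X$ chosen as a function of $D$ is valid after $m$-turnover with probability at most $V(M,k,m)$.*

*Consequently, for $d\ge2$,*

$$\max\Big\{k,\Big\lfloor\frac{k^2}{8(d+2)}\Big\rfloor\Big\}\le H_k(\mathcal L_d)\le\max\Big\{600k,\frac{1800k^2}{d}\Big\}.$$

*Proof Sketch.* Each explanation defines a halfspace of models that reject it. If failure is likely, the intersection of $2(d+1)$ random such halfspaces can be chosen to have two properties. It has mass $2^{-O(d)}$, and each of its points lies in a constant fraction of all the halfspaces. Its Yao–Yao partition then yields a failure rectangle of measure $2^{-O(d)}$, which we compare with Lemma 3.4.

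For (b), the learner tracks $M$ label sums. Random turnover moves each by about $\sqrt{m/M}$, and an adversary needs about $\sqrt{mM}$ replacements to do the same. The full proof is in Appendix B.

Taking $m=n$ in (a) gives a transfer guarantee. If $k\ge\sqrt{8(d+2)n}$, the probability that a certified explanation is rejected by a model trained on an entirely independent sample is at most $1/10$. The learner in (b) is artificial, but at $m=n$ logistic regression already shows that this order is necessary.

**Proposition 4.3 (Tightness for Logistic Regression).** *Let $64\le d\le n$ and $k\le\sqrt{nd}/9$. Let $\mathcal X$ be the unit sphere and let $P$ be uniform on $\mathcal Z=\{e_1,\dots,e_d\}\times\{-1,1\}$. For regularized logistic regression with $\gamma=1$, every $k$-robust explainer that answers whenever possible has $\mathrm{Fail}(n)>0.13$.*

The proof is in Appendix C.

**Remark 4.4.** The horizon is a worst case over learners and distributions, and particular learners can do better. We claim tightness at constant confidence only, and not for the exponent in (a) at very small failure probabilities.

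### 4.3 Analysis on Nonlinear Models

Let $\mathcal N_{d,L,W}$ be the class of feedforward ReLU networks on $\mathbb R^d$ with $L\ge1$ hidden layers of at most $W$ units and an affine output. The weights are unrestricted.

**Theorem 4.5 (Horizon of ReLU Networks).**

*(a) For every distribution, every learner with values in $\mathcal N_{d,L,W}$, every $k$-robust explainer, all $m\le n$ and all $\delta\in(0,1)$,*

$$\mathrm{Fail}(m)\le\delta+\Big(\frac{3(d+1)^{10}(L+1)W}{\delta}\Big)^{d(L+1)}e^{-k^2/m}.$$

*(b) Let $W\ge8d$ and $M=\min\{k,\ dL\lfloor\log_4(W/(2d))\rfloor\}$. The conclusion of Theorem 4.2(b) holds with this $M$, for a learner with values in $\mathcal N_{d,L,W}$ and a finite grid $\mathcal X$.*

*Consequently, for $W\ge8d^2L$, with absolute implied constants,*

$$H_k(\mathcal N_{d,L,W})=\Theta\Big(k+\frac{k^2}{dL\log W}\Big).$$

The proof, in Appendix D, partitions the input space one layer at a time and never covers the parameter space. The quantity $dL\log W$ has a simple meaning in the example. It is the number of bits about the training set that an explanation can carry and the network can read.

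## 5 Conclusions

We asked how far a worst-case guarantee for counterfactual explanations extends to random changes of the data. For removal robustness, it need not extend by even one record. For replacement robustness under i.i.d. turnover, it extends to order $k+k^2/d$ for linear models and $k+k^2/(dL\log W)$ for wide ReLU networks, whatever the training algorithm. Neither order can be improved. Two questions remain open: the optimal dependence on a small failure probability, and whether bounded VC dimension alone gives a horizon of order $k^2$.

## A Proof of Theorem 4.1

Call $(e_1,+1)$ the *common* record and $(-e_2,-1)$ the *rare* record. On a dataset consisting of these records, with a fraction $q$ of rare ones, the stationarity conditions are

$$2\gamma\theta_1(1+e^{\theta_1})=1-q,\qquad 2\gamma\theta_2(1+e^{\theta_2})=q .$$

The function $t(1+e^t)$ is strictly increasing on $[0,\infty)$. Hence $s(q)=\theta_2/\theta_1$ is strictly increasing on $[0,1)$, with $s(0)=0$. For $q<1$, the model accepts $(x_1,x_2)$ exactly when $x_1+s(q)x_2\ge0$. It rejects $x_0$ whenever $q>0$.

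Suppose that $D$ has $R$ rare records, with $1\le R<n-k$. The largest rare fraction reachable by $k$ deletions is $q^*=R/(n-k)$. Put $s^*=s(q^*)$. The projection of $x_0$ onto the halfplane accepted at $q^*$ is

$$x^*=\frac{(s^*,-1)}{1+(s^*)^2},$$

which lies in the unit disc. The model with rare fraction $q\in[0,1]$ accepts $x^*$ if and only if $q\le q^*$. So $x^*$ satisfies all the constraints of Definition 3.1, and it is the unique $k$-RR CFE.

**(a)** Take $R=1$. If the rare record is deleted, which has probability $m/n$, then $q=0$ and $x^*$ is valid. Otherwise $q=1/(n-m)>q^*$, and $x^*$ is invalid.

**(b)** Let the rare record have probability $1/(4k)$. As $n\to\infty$, the event $1\le R\le n/(2k)$ has probability tending to one. On this event, for $n>2k$, we have $R<n-k$ and $(R+1)/n>R/(n-k)$. Thus $x^*$ fails if no rare record leaves and at least one arrives. The latter event has probability

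$$\Big(1-\frac1{4k}\Big)^k\Big(1-\Big(1-\frac1{4k}\Big)^k\Big)\ge\frac34\big(1-e^{-1/4}\big)>0.165 .$$

The failure probability is therefore at least $0.165-o(1)$. ∎

## B Proof of Theorem 4.2

### B.1 Lemmas

**Lemma B.1 (Yao and Yao, 1985; Theorem 3 and Proposition 4 in Lehec, 2009).** *Let $\nu$ be a finite Borel measure on $\mathbb R^p$ that vanishes on hyperplanes. There are a point $o$ and $2^p$ cones with apex $o$, each of measure $2^{-p}\nu(\mathbb R^p)$, such that every closed halfspace containing $o$ contains one of the cones.*

If $\nu\ne0$ is supported on a closed convex set $K$, then $o\in K$. Otherwise some closed halfspace containing $o$ would miss $K$ and still have positive measure.

**Lemma B.2 (Density Lemma).** *Let $\alpha,\beta$ be probability distributions on finite sets, and let $u_a,v_b\in\mathbb R^p$. Suppose that $\langle u_a,v_b\rangle<0$ with probability $\varepsilon>0$ for independent $a\sim\alpha$, $b\sim\beta$. Then there are sets $A,B$ with $\langle u_a,v_b\rangle<0$ on all of $A\times B$ and*

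$$\alpha(A)\ge\frac{\varepsilon^2}{180\cdot2^{p}},\qquad\beta(B)\ge\frac{\varepsilon^{2p}}{2\cdot2^{p}}.$$

*Proof.* **Step 1: smoothing.** Choose $\tau>0$ so that every negative inner product $\langle u_a,v_b\rangle$ is less than $-\tau$. Let $H_a=\{y:\langle u_a,y\rangle\le-\tau\}$, which is a closed halfspace or empty.

Put a ball $U_b$ around each $v_b$, small enough that $U_b\subseteq H_a$ when $\langle u_a,v_b\rangle<0$, and $U_b\cap H_a=\emptyset$ otherwise. Let $\nu$ be the law of a uniform point of $U_b$ for $b\sim\beta$. Define $w(y)=\alpha\{a:y\in H_a\}$. Then $\int w\,d\nu=\varepsilon$.

**Step 2: a random intersection.** Set

$$t=2p,\qquad r=\lceil16e/\varepsilon^2\rceil\le45/\varepsilon^2,\qquad N=2tr .$$

Call $y\in\mathbb R^p$ *light* if $w(y)\le1/(4r)$. Draw $a_1,\dots,a_N$ independently from $\alpha$, and let $K=H_{a_1}\cap\dots\cap H_{a_t}$. By Jensen's inequality,

$$\mathbb E\,\nu(K)=\int w^t\,d\nu\ge\varepsilon^{2p}.\tag{1}$$

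Let $E$ be the event that $K$ contains a light point. For $y\in\mathbb R^p$, put $I(y)=\{i\le N:y\in H_{a_i}\}$. Let $E'$ be the event that some $I(y)$ contains $\{1,\dots,t\}$ and has at most $2t$ elements.

Given $a_1,\dots,a_t$ for which $E$ holds, fix a light $y\in K$. The expected number of indices $i>t$ in $I(y)$ is at most $N/(4r)=t/2$. By Markov's inequality, there are at most $t$ of them with probability at least $1/2$. Hence $\Pr(E)\le2\Pr(E')$.

There are at most $\sum_{j\le p}\binom Nj\le(eN/p)^p=(4er)^p$ distinct sets $I(y)$. To see this, pick one point for each set and enlarge the halfspaces slightly, keeping these points' memberships unchanged. The points then lie in distinct open cells of an arrangement of at most $N$ hyperplanes.

By exchangeability, we may replace $\{1,\dots,t\}$ in the definition of $E'$ by an independent uniform $t$-subset of $\{1,\dots,N\}$. Such a subset lies in a given set of at most $2t$ elements with probability at most $(2t/N)^t=r^{-2p}$. Therefore

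$$\Pr(E)\le2(4er)^pr^{-2p}=2(4e/r)^p\le2(\varepsilon^2/4)^p\le\varepsilon^{2p}/2.\tag{2}$$

Since $\nu(K)\le1$, (1) and (2) give $\mathbb E[\nu(K)\mathbf 1_{E^c}]\ge\varepsilon^{2p}/2$. Fix an outcome in which $\nu(K)\ge\varepsilon^{2p}/2$ and $K$ has no light point.

**Step 3: partitioning.** Apply Lemma B.1 to the restriction of $\nu$ to $K$. Its apex $o$ lies in $K$, so $w(o)>1/(4r)\ge\varepsilon^2/180$. Each $H_a$ containing $o$ contains one of the $2^p$ cones. So for some cone $C$, the set $A=\{a:C\subseteq H_a\}$ has $\alpha(A)\ge2^{-p}\varepsilon^2/180$.

Let $B=\{b:U_b\cap C\ne\emptyset\}$. Then $\beta(B)\ge\nu(C)\ge2^{-p}\nu(K)$. For $(a,b)\in A\times B$, the ball $U_b$ meets $H_a$, and hence $\langle u_a,v_b\rangle<0$. ∎

An exponential loss in $p$ is unavoidable. Independent uniform vectors in $\{-1,1\}^p$ have negative inner product with probability at least $1/4$. Such pairs are at Hamming distance more than $p/2$, so the argument of Lemma 3.4 bounds the measure of every negative rectangle by $e^{-p/4}$.

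The next lemma supplies the examples for both model classes. Fix an integer $1\le M\le k$, partition $\mathcal X$ into $M$ nonempty groups, and let $\mathcal Z=\mathcal X\times\{-1,1\}$. Under $P$, the group and the label of a record are independent and uniform. Let $c_j(D)$ be the sum of the labels in group $j$. With $\omega=M/(10k)$ and $\mathrm i=\sqrt{-1}$, define for $v\in\mathbb C^M$

$$F_D(v)=\frac1{\sqrt M}\,\mathrm{Re}\sum_{j=1}^M\bar v_j\,e^{\mathrm i\omega c_j(D)}-\frac12,$$

and let $\mathcal V=M^{-1/2}\{1,\mathrm i,-1,-\mathrm i\}^M$.

**Lemma B.3.** *(i) For every $D$ there is $v\in\mathcal V$ such that $F_{D''}(v)\ge0$ for all $D''$ within $k$ replacements of $D$.*

*(ii) If $v$ is a function of $D$ with $\|v\|_2\le1$, then $\Pr[F_{D'}(v)\ge0]\le V(M,k,m)$ under $m$-turnover.*

*Proof.* (i) Let $\sqrt M\,v_j$ be a fourth root of unity nearest to $e^{\mathrm i\omega c_j(D)}$. Then $F_D(v)\ge1/\sqrt2-1/2>1/5$. Replacing $k$ records changes $(c_j)_j$ by at most $2k$ in $\ell_1$ norm, so it changes $F_D(v)$ by at most $2k\omega/M=1/5$.

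(ii) Condition on $D$ and on the replaced positions. Then $c_j(D')$ is a constant plus $\xi_j$, the sum of the new labels in group $j$. Since $\omega\le1/10$, we have $1-\cos\omega\ge\omega^2/3$. For $j\ne l$,

$$\mathbb Ee^{\mathrm i\omega\xi_j}=\Big(1-\frac{1-\cos\omega}M\Big)^m\in[0,\rho],\qquad
\mathbb Ee^{\mathrm i\omega(\xi_j-\xi_l)}=\Big(1-\frac{2(1-\cos\omega)}M\Big)^m\in[0,\rho^2].$$

Let $Y=M^{-1/2}\sum_j\bar v_je^{\mathrm i\omega c_j(D')}$. Using $\|v\|_1\le\sqrt M$, we obtain

$$|Y|\le1,\qquad|\mathbb EY|\le\rho,\qquad\mathbb E|Y|^2\le1/M+\rho^2 .$$

Acceptance means $\mathrm{Re}\,Y\ge1/2$. Markov's inequality, applied to $1+\mathrm{Re}\,Y$ and to $|Y|^2$, gives the two bounds. ∎

If $m\ge600k^2/M$, then $\rho\le e^{-2}$ and $V(M,k,m)<0.76$. A model class that realizes this example therefore has

$$H_k(\mathcal F)\le600k^2/M.\tag{3}$$

### B.2 Proof of Theorem 4.2

**(a)** Use the notation of Section 3.2, with $P$ finitely supported, and let $\varepsilon$ be the measure of $\mathcal R$. We may assume $\varepsilon>0$. Put $p=d+1$. Let $u_a=(x_a,1)$ if an explanation is issued and $u_a=0$ otherwise. Let $v_b$ be the coefficient vector of $f_b$.

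Then $\mathcal R=\{(a,b):\langle u_a,v_b\rangle<0\}$. Lemmas B.2 and 3.4 give

$$\frac1{90}\Big(\frac\varepsilon2\Big)^{2p+2}\le\mu(A)\mu(B)\le e^{-k^2/m}.$$

Since $2p+2=2(d+2)\ge6$ and $2\cdot90^{1/6}<5$, we get $\varepsilon\le5e^{-k^2/(2(d+2)m)}$. Averaging over the conditioning proves (a).

**(b)** Read the first $2M$ coordinates of $x$ as a vector $v(x)\in\mathbb C^M$, and let $f_D(x)=F_D(v(x))$. This function belongs to $\mathcal L_d$. The map $v$ sends the unit ball of $\mathbb R^d$ onto the unit ball of $\mathbb C^M$, which contains $\mathcal V$. Lemma B.3 gives both claims.

**The horizon.** If $m\le k^2/(8(d+2))$, part (a) gives $\mathrm{Fail}(m)\le5e^{-4}<1/10$. If $m\le k$, failure is impossible. The upper bound follows from (3) and $\lfloor d/2\rfloor\ge d/3$. ∎

## C Proof of Proposition 4.3

Let $n_j$ be the number of records with feature vector $e_j$, and let $c_j$ be the sum of their labels. The objective separates over coordinates, and stationarity reads $c_j=4n\hat\theta_j+n_j\tanh(\hat\theta_j/2)$. Thus

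$$n\hat\theta_j=c_j/\kappa_j\quad\text{for some }\kappa_j\in[4,9/2],$$

and $\hat\theta_j$ is strictly increasing in $c_j$ for fixed $n_j$.

**Robust points usually exist.** Choose $s\in\{-1,1\}^d$ with $s_jc_j=|c_j|$. For a dataset within $k$ replacements, whose quantities we mark by double primes,

$$n\,s^{\top}\hat\theta''=\sum_j\frac{|c_j|+s_j(c_j''-c_j)}{\kappa_j''}\ge\frac29\|c\|_1-\frac k2 .$$

So $s/\sqrt d$ is $k$-replacement-robust whenever $\|c\|_1\ge9k/4$.

Let $\lambda=n/d\ge1$. Then $\mathbb Ec_j^2=\lambda$ and $\mathbb Ec_j^4\le\lambda+3\lambda^2\le4\lambda^2$. By Hölder's inequality,

$$\mathbb E|c_j|\ge\frac{(\mathbb Ec_j^2)^{3/2}}{(\mathbb Ec_j^4)^{1/2}}\ge\frac{\sqrt\lambda}2,$$

so $\mathbb E\|c\|_1\ge\sqrt{nd}/2$. One record affects $\|c\|_1$ by at most 2. By McDiarmid's inequality, $\|c\|_1\ge\sqrt{nd}/4\ge9k/4$ with probability at least $1-e^{-d/32}\ge1-e^{-2}$.

**Every point is often rejected.** Fix a unit vector $x$ and an index $j$ with $x_j\ne0$. Let $\hat\theta'$ be trained on a fresh sample. With probability at least $1-1/e$, this sample contains $e_j$. Condition on feature vectors for which it does, and on the labels of the records whose feature vector is not $e_j$.

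At most one value of the remaining label sum makes $x^{\top}\hat\theta'=0$, and each value has probability at most $1/2$. Hence $\Pr[x^{\top}\hat\theta'\ne0]\ge(1-1/e)/2$. Flipping all labels negates $\hat\theta'$, so $\Pr[x^{\top}\hat\theta'<0]\ge(1-1/e)/4$.

For $m=n$, the datasets $D$ and $D'$ are independent. Therefore $\mathrm{Fail}(n)\ge(1-e^{-2})(1-1/e)/4>0.13$. ∎

## D Proof of Theorem 4.5

### D.1 Lemmas

**Lemma D.1 (Cuttings; Chazelle, 1993, in the form of Lemma 2.2 in Fox et al., 2016).** *Given $N$ hyperplanes in $\mathbb R^d$, a bounded axis-parallel box and an integer $1<r\le N$, the box can be subdivided into at most $(d+1)^{10d}r^d$ relatively open simplices, each crossed by at most $N/r$ of the hyperplanes. A hyperplane crosses a simplex if it meets the simplex without containing it.*

Say that a function $h$ *splits* a set $Q$ if $h(x)\ge0>h(x')$ for some $x,x'\in Q$.

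**Lemma D.2.** *Let $Q\subset\mathbb R^d$ be finite, let $\pi$ be a finitely supported measure of mass at most one on affine functions, and let $\eta\in(0,1)$. Then $Q$ has a partition into at most $(3(d+1)^{10}/\eta)^d$ parts such that the functions splitting any given part have $\pi$-mass at most $\eta$.*

*Proof.* Discard the constant functions, which split nothing. If no mass remains, we are done. Put $r=\lceil2/\eta\rceil\le3/\eta$, and take a large integer $T$.

Replace each $h$ by $\lceil T\pi(h)\rceil$ hyperplanes $\{h+\tau=0\}$. Choose the values $\tau>0$ so that all these hyperplanes are distinct, and so small that $h(x)+\tau<0$ whenever $x\in Q$ and $h(x)<0$. For large $T$, the number of hyperplanes is between $r$ and $2T$.

Apply Lemma D.1 to a box containing $Q$, and partition $Q$ by the simplices. If $h$ splits a part, then all of its hyperplanes cross the corresponding simplex. The total mass of such $h$ is therefore at most $(2T/r)/T\le\eta$. ∎

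### D.2 Proof of Theorem 4.5

**(a)** Use the notation of Section 3.2, with $P$ finitely supported. Count the output as layer $L+1$, and set

$$\eta=\frac{\delta}{(L+1)W},\qquad N_0=\big(3(d+1)^{10}/\eta\big)^d .$$

For $\ell=0,\dots,L+1$, we construct a partition of the finite set of issued explanations into at most $N_0^\ell$ parts. Each part $Q$ comes with a set $G_Q$ of blocks such that:

1. $\mu(G_Q)\ge1-\ell W\eta$;
2. for $b\in G_Q$, no pre-activation in the first $\ell$ layers of $f_b$ splits $Q$.

For $\ell=0$, take a single part and all blocks. Suppose that level $\ell\le L$ has been constructed, and fix a part $Q$. For $b\in G_Q$, each ReLU in the first $\ell$ layers acts on all of $Q$ as the identity or as zero. Hence the at most $W$ pre-activations of layer $\ell+1$ agree on $Q$ with affine functions.

Give each of these functions mass $\mu(b)/W$, sum over $b\in G_Q$, and apply Lemma D.2. For each new part $Q'$, obtain $G_{Q'}$ from $G_Q$ by discarding every $b$ that has a function splitting $Q'$. This discards mass at most $W\eta$, and completes the induction.

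At level $L+1$, each $f_b$ with $b\in G_Q$ accepts all of $Q$ or rejects all of $Q$. Define

$$A_Q=\{a:x_a\in Q\},\qquad B_Q=\{b:f_b\text{ rejects all of }Q\}.$$

Then $A_Q\times B_Q\subseteq\mathcal R$. A failing pair $(a,b)$ with $x_a\in Q$ either has $b\notin G_Q$ or lies in $A_Q\times B_Q$. Since $a$ and $b$ are independent, pairs of the first kind have total probability at most $\delta$. By Lemma 3.4, pairs of the second kind have total probability at most $N_0^{L+1}e^{-k^2/m}$. This proves (a).

**(b)** Let $r=\lfloor\log_4(W/(2d))\rfloor\ge1$, $J=4^r$, and $\mathcal X=\{0,\dots,J^L-1\}^d$. The grid can be rescaled into the unit ball by rescaling the first-layer weights.

A point $x\in\mathcal X$ has $dLr$ base-4 digits. Let the first $M$ of them select the coordinates of $v(x)\in\mathcal V$, so that $v$ maps $\mathcal X$ onto $\mathcal V$. By Lemma B.3, it suffices to compute $x\mapsto F_D(v(x))$ on $\mathcal X$ by a network in $\mathcal N_{d,L,W}$.

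Grouping the base-4 digits into base-$J$ digits gives

$$F_D(v(x))=-\frac12+\sum_{\ell=1}^L\sum_{j=1}^d\psi_{j\ell}(x_{j\ell}).$$

Here $x_{j\ell}$ is the $\ell$-th most significant base-$J$ digit of $x_j$, and the functions $\psi_{j\ell}$ depend on $D$. Every partial sum of the double sum lies in $[-1,1]$.

Let $t_{j\ell}=x_j\bmod J^{L-\ell+1}$, so that $t_{j1}=x_j$. For each $j$, hidden layer $\ell$ contains the unit $\mathrm{ReLU}(t_{j\ell})=t_{j\ell}$. For $q=1,\dots,J-1$, it also contains the two units in

$$\mathrm{ReLU}(t_{j\ell}-qJ^{L-\ell}+1)-\mathrm{ReLU}(t_{j\ell}-qJ^{L-\ell})=\mathbf 1[x_{j\ell}\ge q].$$

Every function of $x_{j\ell}$ is affine in these indicators. In particular, $\psi_{j\ell}(x_{j\ell})$ and $t_{j,\ell+1}=t_{j\ell}-J^{L-\ell}x_{j\ell}$ are affine in the outputs of layer $\ell$.

One further unit in each layer carries one plus the sum of the terms from earlier layers, which is nonnegative. The output is then affine in layer $L$. The width is $d(2J-1)+1\le2dJ\le W$, which proves (b).

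**The horizon.** Let $W\ge8d^2L$. With $\delta=1/20$, the logarithm of the prefactor in (a) is $O(dL\log W)$. Hence $\mathrm{Fail}(m)\le1/10$ for $m\le ck^2/(dL\log W)$, where $c>0$ is an absolute constant. Failure is also impossible for $m\le k$.

Conversely, $W/(2d)\ge\max\{4,\sqrt W\}$, so $r\ge\frac14\log_4W$. Inequality (3) then gives

$$H_k(\mathcal N_{d,L,W})\le\frac{600k^2}{\min\{k,dLr\}}=O\Big(k+\frac{k^2}{dL\log W}\Big).\qquad∎$$
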